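# Robust linear optimization under polyhedral norms in Õ(√n) iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a polyhedral norm, the robust counterpart of a linear program with $n$ variables and $m$ constraints is again a linear program, but it typically has about $mn$ auxiliary variables. We show that these variables need enter the iteration count only logarithmically. Given an interior point of a bounded formulation with $N$ inequalities, our deterministic algorithm gains each bit of accuracy in $O(\sqrt n\log^7N)$ iterations. Each iteration solves one smooth subproblem per robust constraint. For the $D$-norm and its dual, the subproblems take polylogarithmic parallel time. In real arithmetic, budgeted robust linear programs can therefore be solved in $\tilde O(\sqrt n)$ parallel time, or with $\tilde O((m+n)n^{1.88})$ operations, per bit of accuracy.

*Keywords:* Robust optimization; Linear programming; Norms; Interior point methods; Decomposition; Affine decision rules

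## 1. Introduction

Much of the appeal of robust optimization is that a linear program (LP) can be protected against uncertain data and remain an LP. Bertsimas, Pachamanova and Sim [4] show that if the coefficients vary in a ball of a norm $\|\cdot\|$, the robust counterpart has the form

$$\min\{c'x \mid \check a_i'x+\|Q_ix\|^*\le b_i,\ i=1,\dots,m\}. \tag{1}$$

Here $x\in\mathbb R^n$, $\|\cdot\|^*$ is the dual norm, and $Q_i\in\mathbb R^{\ell\times n}$ records the shape and radius of the ball. Constraints with certain data have $Q_i=0$. Their leading example is the $D$-norm

$$|||y|||_\Gamma=\min_{z\ge0}\Big\{\Gamma z+\sum_{j=1}^{\ell}\max(|y_j|-z,0)\Big\},\qquad 1\le\Gamma\le\ell, \tag{2}$$

whose dual is $\max(\|y\|_\infty,\|y\|_1/\Gamma)$. The *budgeted* model of Bertsimas and Sim [5] is the case in which $\|\cdot\|^*$ is a $D$-norm and each $Q_i$ is diagonal.

Remaining an LP does not mean remaining equally easy. Renegar [15] solves an LP with $N$ inequalities in $O(\sqrt N)$ iterations per bit of accuracy. The universal barrier of Nesterov and Nemirovskii [13] replaces $N$ by the number of variables, but it is defined through volumes of convex bodies. Lee and Sidford [11] obtain the same count, up to logarithms, with iterations that only solve linear systems. A nominal LP thus needs $\tilde O(\sqrt n)$ such iterations. Song and Zhang [17] recently extended the Lee–Sidford barrier to semidefinite constraints, which include ellipsoidal robust constraints.

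These efficient methods pay for auxiliary variables, and formula (2) introduces $n+1$ of them for each budgeted constraint. The iteration count rises to $\tilde O(\sqrt{mn})$. Eliminating the auxiliary variables leaves exponentially many facets. Minimizing a barrier over them, as in Zhao's decomposition method [18], does not reduce the known bound. Cutting plane methods [12] work directly in $\mathbb R^n$, but they need $\tilde O(n)$ iterations and $\tilde O(mn^2+n^3)$ operations. For $m\ge n$, robustness therefore squares the best of these iteration bounds.

In this paper, we remove this loss. We assume that the formulation is bounded and that an interior point is given (Assumption 1).

- For every polyhedral norm, $O(\sqrt n\log^7N)$ iterations per bit of accuracy suffice, where $N$ is the number of inequalities in any LP formulation of (1). In one iteration, each robust constraint solves its own subproblem in polynomial time and returns $O(n^2)$ numbers (Theorem 2). The result holds for every LP whose blocks are linked by $n$ variables, including two-stage stochastic LPs.
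- For the $D$-norm and its dual, an iteration reduces to polylogarithmically many matrix products and passes over the data (Theorem 3 and Corollary 1). The parallel time is then $\tilde O(\sqrt n)$ per bit, as for a nominal LP. For the budgeted model with $m=O(n)$, the operation count is $\tilde O(n^{2.88})$ per bit.

To our knowledge, these are the first bounds below $n$ iterations and $n^3$ operations for dense budgeted problems with $m=\Theta(n)$ at high accuracy. They are asymptotic statements in real arithmetic, and the logarithmic factors are large. We do not construct a new self-concordant barrier. Instead, we give a new way to take a long step along the ordinary central path.

The method replaces $x$ by a Gaussian vector and each auxiliary variable by an affine function of that vector. Its ingredients have several precedents. An ellipsoid chosen by a log-determinant underlies [11]. Minimizing a Gaussian expectation minus a log-determinant is known as Gaussian variational approximation [7,14]. Affine decision rules entered robust optimization in [2], and Zhen and den Hertog [19] use them to inscribe ellipsoids in projected polytopes. Extending a function quadratically between homotopy steps follows [6]. The central new fact is Theorem 1: once the decision rules are optimized, the gradient of the resulting function determines its Hessian up to polylogarithmic factors, however many variables were eliminated.

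Section 2 reduces the problem to a sequence of unconstrained ones. Section 3 proves the Hessian estimate, and Section 4 derives the iteration bound. Section 5 solves the subproblems for the $D$-norm and related norms.

**Notation.** A prime on a vector or matrix denotes transposition. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\nabla^2f[Y]$ for the second derivative of $f$ in direction $Y$. The symbol $\tilde O$ hides powers of the logarithms of the dimensions. We count real arithmetic operations, comparisons and square roots, and parallel time allows polynomially many processors. We fix $\omega>2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, for example $\omega=2.38$. The target accuracy is $\delta\in(0,1]$.

## 2. Long steps along the central path

In this section, we reduce the LP to logarithmically many unconstrained problems, each with condition number polynomial in $N$.

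Writing each constraint of (1) with linear inequalities and its own auxiliary variables gives a problem in $w=(x,u)$ of the form

$$\min\{c'w\mid s_j(w):=h_j-a_j'x-g_j'u\ge0,\ j=1,\dots,N\}. \tag{3}$$

The inequalities and the coordinates of $u$ are partitioned into *blocks*. An inequality involves only $x$ and the coordinates of its own block. We allow the objective to depend on $u$.

**Assumption 1.** The feasible set of (3) is bounded. We are given a point $w^0$ with positive slacks and a number $R\ge2$ such that $s_j(w)\le Rs_j(w^0)$ and $|c'(w-w^0)|\le R$ for all feasible $w$ and all $j$.

Let $Y(w)=\sum_js_j(w)/s_j(w^0)$, which lies in $[0,NR]$ for feasible $w$. Define

$$w(\tau,\mu)=\arg\min_w\Big\{\mu c'w+\tau Y(w)-\sum_j\ln s_j(w)\Big\}.$$

Then $w(1,0)=w^0$. Starting from $(\tau,\mu)=(1,0)$, we halve $\tau$ until $\tau\le1/R$. We then set $\mu=1/(2R)$ and double $\mu$ until $\mu\ge4N/\delta$. This gives $O(\log(NR/\delta))$ points, which we call *targets*. The following estimates are of a standard kind.

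**Proposition 1.** (a) *Each slack changes by a factor of at most $4N$ between consecutive targets.*

(b) *A feasible point whose slacks are at most twice those of the last target has objective value within $\delta$ of optimal.*

**Proof.** For $w=w(\tau,\mu)$ and any feasible $\bar w$, stationarity in the direction $\bar w-w$ gives

$$\sum_j\frac{s_j(\bar w)}{s_j(w)}=N+\mu c'(\bar w-w)+\tau\big(Y(\bar w)-Y(w)\big). \tag{4}$$

(a) For consecutive targets $w,w^+$, put $S=\sum_js_j(w^+)/s_j(w)$ and $S^+=\sum_js_j(w)/s_j(w^+)$. Apply (4) at both points. Halving $\tau$ gives $S+2S^+=3N$. Introducing $\mu$ gives $S+S^+\le2N+1$. Doubling $\mu$ gives $2S+S^+=3N+\tau(Y(w^+)-Y(w))\le4N$. In every case $S,S^+\le4N$.

(b) Let $w$ be the last target, so that the last term of (4) is at most $N$ in absolute value. Taking $\bar w$ optimal shows that $w$ is within $2N/\mu$ of optimal. Taking $\bar w$ to be the given point shows that $c'(\bar w-w)\le2N/\mu$. $\square$

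A *phase* starts from a point whose slacks are within a factor of 2 of those of one target, and finds such a point for the next target $w^*$.

Move the origin to the starting point and divide each inequality by its slack there. The slacks become $1-r_j$, where $r=Ax+Gu$ and $A,G$ have rows $a_j',g_j'$. By boundedness, $(A,G)$ has full column rank. Within each block, add to $u$ a linear function of $x$, and then change basis in $\mathbb R^n$, so that

$$A'G=0,\qquad A'A=I. \tag{5}$$

Let $P=64N^2$. Let $\varphi(r)=-\ln(1-r)$ when $1/(8N)\le1-r\le8N$, and extend it to a $C^2$ function on $\mathbb R$ that is quadratic on each side of this interval. Then

$$\varphi''\ \text{is nondecreasing and}\ \ 1/P\le\varphi''\le P. \tag{6}$$

By Proposition 1(a), every coordinate of $r^*=Ax^*+Gu^*$ lies in the interval where $\varphi$ is the logarithmic barrier. Write the linear part of the function defining $w^*$ as $e'r$, with $e$ in the range of $(A,G)$. It follows that $w^*$ is the unconstrained minimizer of

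$$F(w)=\sum_j\varphi_j(r_j),\qquad \varphi_j(r)=\varphi(r)+e_jr.$$

By stationarity, $-e$ is the projection of $(\varphi'(r_j^*))_j$ on that range, so $|e|\le P$. Also $|x^*|\le|r^*|\le P$. To complete the phase, it suffices to find $w$ with

$$|r-r^*|\le\frac1{16N}. \tag{7}$$

## 3. Gaussian smoothing with affine decision rules

In this section, we smooth $F$, eliminate the auxiliary variables, and estimate the Hessian of the result.

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$. For $\xi=(r,v)\in\mathbb R\times\mathbb R^n$, set

$$\Phi_j(\xi)=\mathbb E\,\varphi_j(r+v'\gamma),\qquad d(\xi)=\mathbb E\,\varphi''(r+v'\gamma).$$

Put $T=2\sqrt{\ln P}$ and $K=48(1+T)^4=O(\log^2N)$. The curvature of $\Phi_j$ can change by a factor of $P^2$ from point to point. At any one point, however, it is nearly the same in all directions.

**Proposition 2.** *We have $\nabla_v\Phi_j(\xi)=d(\xi)v$. The eigenvalues of $\nabla^2\Phi_j(\xi)$ lie in $[1/P,P]$, and*

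$$K^{-1}d(\xi)I\preceq\nabla^2\Phi_j(\xi)\preceq Kd(\xi)I. \tag{8}$$

**Proof.** The first claim is Gaussian integration by parts. With $\zeta=(1,\gamma)$, the Hessian is $\mathbb E[\varphi''(r+v'\gamma)\zeta\zeta']$. Since $\mathbb E\,\zeta\zeta'=I$, this gives the second claim, and also (8) when $v=0$.

For $v\ne0$, rotate so that $v'\gamma=|v|\gamma_1$. By (6),

$$\varphi''(r+v'\gamma)=\frac1P+\int\mathbf 1\{\gamma_1>a\}\,\pi(da)$$

for a nonnegative measure $\pi$ of mass at most $P$.

Suppose $a\le T$. Conditionally on $\gamma_1>a$, the standard bound on Mills' ratio shows that $\gamma_1$ has density at most $1+T$ and second moment at most $(1+T)^2$. The density bound implies that its variance is at least $1/(12(1+T)^2)$. This variance is the determinant of the conditional second moment matrix of $(1,\gamma_1)$, whose trace is at most $2(1+T)^2$. The other coordinates of $\gamma$ are unaffected by the conditioning. Hence

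$$\frac{1}{24(1+T)^4}\,I\preceq\mathbb E[\zeta\zeta'\mid\gamma_1>a]\preceq2(1+T)^2I.$$

For $a>T$, the matrix $\mathbb E[\mathbf 1\{\gamma_1>a\}\zeta\zeta']$ is dominated by its value at $a=T$, and $\mathbb P(\gamma_1>T)\le P^{-2}$. These thresholds therefore contribute at most $1/P$ to $d$ and at most $2(1+T)^2I/P$ to the Hessian. Thus the constant term and the thresholds $a\le T$ account for at least half of $d$, which proves the lower bound. Since $d\ge1/P$, the Hessian is at most $4(1+T)^2d\,I$. $\square$

For $|\xi|\le N^{O(1)}$, both $\Phi_j$ and its gradient can be evaluated to any inverse polynomial accuracy in $\log^{O(1)}N$ operations, once $|v|$ is known. Indeed, they are given by one-dimensional integrals. Truncate to $|\gamma_1|=O(\sqrt{\log N})$. Cut at the integers, at the two junctions of $\varphi$, and at the points between these junctions where the slack is a power of 2. On each of the $O(\log N)$ pieces, the Taylor series of the integrand about the midpoint converges geometrically.

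We now replace $x$ by $x+B\gamma$ and $u$ by the affine decision rule $u+V\gamma$. Write $X=(x,B)\in\mathbb R^{n\times(n+1)}$ and $U=(u,V)$, and define

$$f(X)=\min_U\mathbb E\,F(x+B\gamma,u+V\gamma)=\min_U\sum_j\Phi_j(X'a_j+U'g_j). \tag{9}$$

The minimization separates into one *subproblem* per block. By (5), Proposition 2 and the implicit function theorem, $f$ is $C^2$ and its Hessian has eigenvalues in $[1/P,P]$. By Jensen's inequality, its minimizer is $X^*=(x^*,0)$.

Let $\xi_j=(r_j,v_j)$ be the arguments of the $\Phi_j$ at the optimal $U$, and let $d_j=d(\xi_j)$. Then

$$\nabla f(X)=\sum_ja_j\nabla\Phi_j(\xi_j)'. \tag{10}$$

The next theorem shows that this gradient also describes the curvature of $f$.

**Theorem 1.** *The matrix $W=B'\nabla_Bf(X)$ is symmetric and satisfies $W\succeq B'B/P$. For every $Z\in\mathbb R^{n\times(n+1)}$,*

$$K^{-1}\operatorname{tr}(Z'WZ)\le\nabla^2f(X)[BZ]\le K\operatorname{tr}(Z'WZ). \tag{11}$$

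**Proof.** By Proposition 2, stationarity in $V$ reads

$$\sum_jd_jg_jv_j'=0. \tag{12}$$

Since $v_j=B'a_j+V'g_j$, it follows that

$$W=\sum_jd_jB'a_jv_j'=\sum_jd_jv_jv_j'.$$

This matrix is symmetric. By (5), it dominates $(AB+GV)'(AB+GV)/P\succeq B'B/P$.

The second derivative of a partial minimum is the minimum of the joint second derivative over directions in the eliminated variables. Write the direction of $U$ as $VZ+C$, with $C$ arbitrary. The direction of $\xi_j$ is then $Z'v_j+C'g_j$, so

$$\nabla^2f(X)[BZ]=\min_C\sum_j\nabla^2\Phi_j(\xi_j)[Z'v_j+C'g_j].$$

By (8), this is within a factor $K$ of

$$\min_C\sum_jd_j|Z'v_j+C'g_j|^2.$$

The cross term in this sum vanishes by (12). The minimum is therefore attained at $C=0$ and equals $\operatorname{tr}(Z'WZ)$. $\square$

## 4. The iteration bound

In this section, we complete a phase by gradually shrinking the Gaussian. Theorem 1 allows us to do so with preconditioned gradient steps.

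For $t>0$ and invertible $B$, define

$$f_t(X)=tf(X)+\frac{|X|^2}{2P^2},\qquad W_t=tW+\frac{B'B}{P^2},\qquad \Lambda_t(X)=B'\nabla f_t(X)-(0,I).$$

Inequality (11) also holds for $f_t$ and $W_t$. The *residual* $\Lambda_t$ vanishes exactly at the stationary points of $f_t-\ln|\det B|$. Its last $n$ columns form $W_t-I$. Hence it lies in the space $\mathcal S$ of $n\times(n+1)$ matrices whose last $n$ columns form a symmetric matrix. We set

$$\alpha=\frac1{24K^2},\qquad\beta=\frac1{3K},\qquad\rho=\frac1{32K}.$$

**Proposition 3.** *Suppose that $|\Lambda_t(X)|\le\rho$, and that $\tilde\Lambda\in\mathcal S$ satisfies $|\tilde\Lambda-\Lambda_t(X)|\le\varepsilon\le\rho$. Then $X^+=X-\beta B\tilde\Lambda$ has an invertible matrix part, and*

$$|\Lambda_t(X^+)|\le(1-\alpha)|\Lambda_t(X)|+2\varepsilon.$$

**Proof.** For $Z\in\mathcal S$ with $|Z|\le\alpha/2$, let $D$ be its last $n$ columns and put

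$$\psi(Z)=f_t(X+BZ)-\ln\det(I+D).$$

The matrix part of $X+BZ$ is $B(I+D)$, which is invertible. The gradient $\nabla\psi(Z)$ is the orthogonal projection on $\mathcal S$ of $(I+D)^{-1}\Lambda_t(X+BZ)$. Since $\|(I+D)^{-1}-I\|_{\rm op}\le\alpha$, we obtain

$$|\Lambda_t(X+BZ)|\le\frac{|\nabla\psi(Z)|}{1-\alpha}. \tag{13}$$

Suppose that $|\Lambda_t(X+BZ)|\le1/2$. Then $W_t$ at that point has eigenvalues in $[1/2,3/2]$, while $(I+D)^{-1}$ has eigenvalues in $[4/5,4/3]$. The Hessian of $-\ln\det(I+D)$ on $\mathcal S$ lies between $0$ and $(16/9)I$. Applying (11) at $X+BZ$ gives

$$\frac1{4K}I\preceq\nabla^2\psi(Z)\preceq3KI. \tag{14}$$

Now let $Z_s=-s\beta\tilde\Lambda$ for $s\in[0,1]$, so that $|Z_s|\le2\beta\rho=\alpha/2$. As long as the residual stays at most $1/2$ along this segment, we have

$$\nabla\psi(Z_s)=(I-s\beta H)\Lambda_t(X)-s\beta H\big(\tilde\Lambda-\Lambda_t(X)\big),$$

where $H$ is an average of Hessians satisfying (14). Hence

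$$|\nabla\psi(Z_s)|\le(1-2\alpha s)|\Lambda_t(X)|+\varepsilon.$$

By (13), the residual is then at most $4\rho<1/2$, so by continuity the estimate holds up to $s=1$. The claim follows from (13) and $(1-2\alpha)/(1-\alpha)\le1-\alpha$. $\square$

We next bound the effect of increasing $t$, and the distance to the solution.

**Proposition 4.** *If $|\Lambda_t(X)|\le\rho$, then*

$$|X|\le2.2P\sqrt n,\qquad|tB'\nabla f(X)|\le5\sqrt n,\qquad|x-x^*|\le3\sqrt{nP/t}.$$

**Proof.** Since $(t/P+1/P^2)B'B\preceq W_t\preceq\frac32I$, we have

$$\|B\|_{\rm op}\le\tfrac54\min\big(P,\sqrt{P/t}\big).$$

Repeat the step of Proposition 3 with $\varepsilon=0$ and $t$ fixed. The norms of the steps $Z$ sum to at most $\beta\rho/\alpha=1/4$. The matrix parts therefore have spectral norm at most $e^{1/4}\|B\|_{\rm op}$ and have uniformly bounded inverses. Thus the iterates converge to a point $\bar X$ with

$$\Lambda_t(\bar X)=0,\qquad|\bar X-X|\le\|B\|_{\rm op}/3.$$

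At this point, $\nabla f_t(\bar X)=(0,(\bar B')^{-1})$. Its inner product with $X^*-\bar X$ is $-n$, so convexity gives $f_t(\bar X)\le f_t(X^*)+n$. Using $|x^*|\le P$ and the strong convexity of $f$, we obtain

$$\frac{t}{2P}|\bar X-X^*|^2+\frac{|\bar X|^2}{2P^2}\le n+\frac12.$$

Hence $|\bar X|\le P\sqrt{3n}$ and $|\bar X-X^*|\le\sqrt{3nP/t}$. These imply the first and third claims. The second follows from

$$tB'\nabla f(X)=\Lambda_t(X)+(0,I)-B'X/P^2.\qquad\square$$

An *iteration* consists of the following. The current $X$ is sent to the blocks. Each block solves its subproblem, finding its vectors $\xi_j$ to inverse polynomial accuracy, and returns its part of the sum (10). Then $X$ is updated by a constant number of products of $n\times n$ matrices.

**Theorem 2.** *Under Assumption 1, a deterministic algorithm finds a strictly feasible point of (3) with objective value within $\delta$ of optimal in*

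$$O\big(\sqrt n\,\log^7N\,\log(NR/\delta)\big)$$

*iterations. In each iteration, every block performs $N^{O(1)}$ operations on its own data and exchanges $O(n^2)$ numbers.*

**Proof.** By Proposition 1, it suffices to achieve (7) in $O(\sqrt n\log^7N)$ iterations.

To set up a phase, each block projects its part of $A$ orthogonally to its columns of $G$. It returns its contributions to $A'A$ and to the linear term. One Cholesky factorization then gives (5) and $e$.

Start with $X=(0,PI)$ and $t=\rho/(2P^3\sqrt n)$. Since $|\nabla f(X)|\le P|X-X^*|\le2P^2\sqrt n$, the residual $\Lambda_t(X)=tP\nabla f(X)$ has norm at most $\rho$. Let $\theta=\alpha\rho/(10\sqrt n)$, and repeat the following steps until $t\ge P^8$.

1. Compute $\tilde\Lambda\in\mathcal S$ within $\alpha\rho/4$ of $\Lambda_t(X)$.
2. Replace $X$ by $X-\beta B\tilde\Lambda$.
3. Replace $t$ by $(1+\theta)t$.

By Proposition 3, the residual after Step 2 is at most $(1-\alpha/2)\rho$. Step 3 adds $\theta tB'\nabla f(X)$ to it, which has norm at most $\alpha\rho/2$ by Proposition 4. The residual therefore never exceeds $\rho$. The number of repetitions is

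$$O(\theta^{-1}\log N)=O(K^3\sqrt n\log N)=O(\sqrt n\log^7N).$$

Throughout, $t$ and $|X|$ are at most $N^{O(1)}$, and the $\nabla\Phi_j$ are $P$-Lipschitz. Inverse polynomial accuracy in the $\xi_j$, followed by projection on $\mathcal S$, thus suffices for Step 1. Once a block has orthonormalized its columns of $G$, its subproblem has condition number at most $P^2$. Gradient descent then solves it in $N^{O(1)}$ operations.At termination, Proposition 4 gives $|x-x^*|\le P^{-3}$. Solve the subproblems once more, at $(x,0)$. Their exact solution $u$ minimizes $F(x,\cdot)$, so

$$\frac{|r-r^*|^2}{2P}\le F(x,u)-F(w^*)\le\frac P2|x-x^*|^2.$$

Hence $|r-r^*|\le P^{-2}$. Compute $r$ to accuracy $P^{-2}$ and project it on $Ax+\operatorname{range}(G)$. This gives a point satisfying (7). $\square$

## 5. Solving the subproblems

For a general polyhedral norm, a subproblem is itself a large convex program. In this section, we show that for the usual norms it can be solved in polylogarithmically many steps.

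**Definition 1** (Shallow block). A block is *$k$-shallow* if, after deleting at most one inequality, called the *budget row*, the following hold.

(a) The inequalities and auxiliary variables split into *groups* that share no auxiliary variable.

(b) After deleting at most one variable from each group, called its *threshold*, the group splits into *leaves* that share no auxiliary variable and have at most $k$ inequalities each.

(c) The columns of the auxiliary variables, thresholds included, are linearly independent.

By (c), a leaf has at most $k$ variables. With $y=Q_ix$, the constraint $\check a_i'x+|||y|||_\Gamma\le b_i$ has the 3-shallow formulation

$$\check a_i'x+\Gamma z+\sum_ju_j\le b_i,\qquad\pm y_j\le z+u_j,\quad u_j\ge0,\quad z\ge0. \tag{15}$$

The corresponding constraint for the dual $D$-norm has the 3-shallow formulation

$$\sum_ju_j\le\Gamma z,\qquad\pm y_j\le u_j,\quad u_j\le z,\quad\check a_i'x+z\le b_i. \tag{16}$$

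In both, the first inequality is the budget row and $z$ is the threshold.

In (9), the threshold and the multiplier of the budget row become vectors in $\mathbb R^{n+1}$, so bisection is unavailable. Proposition 2 supplies a substitute. Call a $C^2$ function on $\mathbb R^{n+1}$ *round* if, at every point, its Hessian has eigenvalues in $[1/P,P]$ and condition number at most $K^2$. Functions with such a pointwise bound are studied in [10]. We minimize them by the method of Shor [16] and Goffin [8].

**Proposition 5.** *Let $q$ be round, with a minimizer $y^*$ of norm at most $\Delta$. A point within $\varepsilon\le\Delta/2$ of $y^*$ can be found from $O(K^4\log(\Delta/\varepsilon))$ gradients, each computed with error at most $\varepsilon/(8K^2P)$.*

**Proof.** Suppose that $|y-y^*|\le\Delta$, with $\Delta\ge\varepsilon$. Move a distance $\Delta/(4K^2)$ against the computed gradient, or stay at $y$ if that gradient is zero. Call the result $y^+$.

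If $|y-y^*|<\Delta/2$, then $|y^+-y^*|\le3\Delta/4$.

Otherwise, write $\nabla q(y)=H(y-y^*)$, where $H$ is an average of Hessians. Its condition number is at most $K^2$, so the cosine of the angle between $\nabla q(y)$ and $y-y^*$ is at least $1/K^2$. The gradient has norm at least $\varepsilon/(2P)$, so its relative error is at most $1/(4K^2)$. For the computed gradient, the cosine is therefore at least $1/(2K^2)$. Thus

$$|y^+-y^*|^2\le\Delta^2-\frac{\Delta^2}{8K^4}+\frac{\Delta^2}{16K^4}.$$

In both cases, we may replace $\Delta^2$ by $(1-1/(16K^4))\Delta^2$ and repeat. $\square$

**Theorem 3.** *Suppose that Assumption 1 holds and that every block is given in $k$-shallow form. Let $p\ge n$ bound the number of blocks, the number of groups, and the number of inequalities with more than $k$ nonzero coefficients on $x$. Then the algorithm of Theorem 2 can be implemented with*

$$\sqrt n\,(N+pn^{\omega-1})\,(k\log N)^{O(1)}\log(NR/\delta)$$

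*operations. It can also be implemented in parallel time $\sqrt n\,(k\log N)^{O(1)}\log(NR/\delta)$.*

**Proof.** We solve each subproblem by three nested minimizations. If a budget row or threshold is absent, the corresponding level is omitted.

*Normalization.* Fix a block and give its budget row the index 0. Working with the other rows only, orthonormalize the columns of each leaf. Then subtract from each threshold column its projection on the leaf columns, and normalize it. This change of variables preserves Definition 1. The matrix $\bar G$ of the other rows now satisfies $\bar G'\bar G=I$. Put $\nu=\sqrt{1+|g_0|^2}$ and $\xi_j^0=X'a_j$, with $a_j$ as in (5).

*The budget row.* For $\lambda\in\mathbb R^{n+1}$, let

$$J(\lambda,U)=\lambda'U'g_0/\nu+\sum_{j\ne0}\Phi_j(\xi_j^0+U'g_j),$$

$$q(\lambda)=\max_\xi\big\{\lambda'(\xi-\xi_0^0)/\nu-\Phi_0(\xi)\big\}-\min_UJ(\lambda,U).$$

If $\xi(\lambda)$ and $U(\lambda)$ are the optimizers, then

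$$\nu\nabla q(\lambda)=\xi(\lambda)-\xi_0^0-U(\lambda)'g_0.$$

When this vanishes, $U(\lambda)$ satisfies the optimality conditions of the subproblem and $\xi(\lambda)=\xi_0$.

Let $H$ be the Hessian of $J$ in $U$, and let $M=\sum_{j\ne0}d_jg_jg_j'$, with the $d_j$ evaluated at the same point. By Proposition 2,

$$K^{-1}M\otimes I\preceq H\preceq K\,M\otimes I,\qquad P^{-1}I\preceq H\preceq PI. \tag{17}$$

Differentiating the optimizers gives

$$\nu^2\nabla^2q=(\nabla^2\Phi_0)^{-1}+(g_0\otimes I)'H^{-1}(g_0\otimes I).$$

By (8) and (17), the right side is within a factor $K$ of $(d_0^{-1}+g_0'M^{-1}g_0)I$, and within a factor $P$ of $\nu^2I$. Hence $q$ is round.

*The thresholds.* For fixed $\lambda$, the minimization of $J$ separates by groups. In a group, minimize over the leaf variables to obtain a function of the threshold vector alone. Its Hessian is a Schur complement of the group's part of $H$. Schur complements preserve the order in (17), and the corresponding Schur complement of $M\otimes I$ is a multiple of $I$. This function is therefore round as well. Its gradient is the partial gradient of $J$ at the optimal leaf variables.

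*The leaves.* Fix the multiplier and the threshold. Each $\Phi_j(r,v)$ depends on $v$ only through $|v|$. Consider the span of the $v$-parts of the multiplier, the threshold, and the $\xi_j^0$ in a leaf. Reflection in this span preserves the leaf's problem, so the $v$-parts of its unique solution lie in the span.

Given the inner products of the spanning vectors, the leaf is thus a convex problem in $O(k^2)$ real variables, with Hessian eigenvalues in $[1/P,P]$. The ellipsoid method solves it to inverse polynomial accuracy in $(k\log N)^{O(1)}$ operations. The same applies to $\xi(\lambda)$.

*Accuracy.* The quantities $|X|$, $|e|$ and $|g_0|/\nu$ are at most $N^{O(1)}$. At every level, the objective is $1/P$-strongly convex and its gradient is $N^{O(1)}$-Lipschitz in the variables and parameters. All optimizers therefore have norm $N^{O(1)}$ and are $N^{O(1)}$-Lipschitz in the parameters. Accuracy $N^{-C}$ at one level consequently requires only accuracy $N^{-C-O(1)}$ at the next.

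Two nested uses of Proposition 5 now solve the subproblem in $\log^{O(1)}N$ sweeps over the leaves. All leaves, groups and blocks can be treated simultaneously.

*Cost of a sweep.* We store $X$ in the original coordinates of $\mathbb R^n$ and keep the projection in (5) implicit. Within a block, $G'G=I+g_0g_0'$. In terms of the unprojected $A$, the projected row $j$ is therefore

$$a_j-A'Gg_j+\frac{g_0'g_j}{\nu^2}A'Gg_0.$$

This is a combination of the original rows of its leaf and $O(1)$ vectors shared by its group or block.

Every $v$-part that occurs in a leaf or budget row is thus a combination of $O(k)$ vectors of two kinds. The *short* vectors are the $B'a_j$ for original rows with at most $k$ nonzeros. The *long* vectors come from the other rows, the shared vectors, and the current thresholds and multipliers. There are $O(p)$ long vectors, and only these are stored explicitly.

An inner product of two short vectors costs $O(k^2)$ operations once $BB'$ is known. An inner product of a short and a long vector costs $O(k)$ once all long vectors have been multiplied by $B$. Only $pk^{O(1)}$ inner products of two long vectors are needed.

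To form the gradients for thresholds and multipliers, we first accumulate the combinations of sparse rows and then multiply all of them by $B'$ at once. The sums of outer products needed for $B'\nabla f$, and for $A'A$ at the start of a phase, are treated likewise. Terms with two sparse factors are accumulated directly, and the others are collected by their long factor. Each of these tasks costs $(N+pn^{\omega-1})k^{O(1)}$ operations.

The Cholesky factorization costs $O(n^\omega)$ operations per phase. Finally, sums, matrix products and Cholesky factorizations all take polylogarithmic parallel time. The bounds follow from Theorem 2. $\square$

**Corollary 1.** *Let $\|\cdot\|^*$ in (1) be a $D$-norm or the dual of one, with a parameter that may depend on $i$. Suppose that the entries of the data and of all feasible points are at most $R\ge2$ in absolute value. Suppose also that we are given a point satisfying every constraint with slack at least $1/R$. Then a feasible point with objective value within $\delta$ of optimal can be found deterministically*

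(a) *in parallel time $\tilde O(\sqrt n\log(R/\delta))$;*

(b) *with $\tilde O((m\ell+n)\,n^{\omega-1/2}\log(R/\delta))$ operations;*

(c) *with $\tilde O((m+n)\,n^{\omega-1/2}\log(R/\delta))$ operations, if the $Q_i$ are diagonal.*

**Proof.** Let $\eta=1/(4\ell R)$, and evaluate $y=Q_ix$ at the given point. In (15), take the values of $z$ and $u$ that attain (2), and increase each by $\eta$. In (16), take $u_j=|y_j|+\eta$ and $z=\|y\|^*+2\ell\eta$. All slacks are then at least $\eta$.

In both formulations, all feasible variables are bounded by $(n\ell R)^{O(1)}$. Assumption 1 therefore holds with $(n\ell R)^{O(1)}$ in place of $R$. Apply Theorem 3 with $k=3$ and $N=O(m\ell)$. We may take $p=O(m\ell+n)$ in general, and $p=O(m+n)$ in the diagonal case. $\square$

### 5.1. Other norms

A nonnegative combination of $D$-norms, also called an ordered norm, has a 3-shallow formulation with one group for each value of $\Gamma$. A maximum of such norms gives one block per term. For fixed $\varepsilon>0$, every norm on $\mathbb R^\ell$ that is invariant under permutations and sign changes is within a factor $1+\varepsilon$ of a maximum of polynomially many ordered norms; see [1] and [9, Lemma 2.11].

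For $z\ge0$, the Euclidean constraint $|y|\le z$ holds exactly when some $u\ge0$ satisfies $\sum_ju_j\le z$ and $y_j^2\le u_jz$ for all $j$. Replace each of these three-dimensional cones by the polyhedral approximation of [3]. The resulting block is $O(\log(\ell/\varepsilon))$-shallow and approximates the norm within a factor $1+\varepsilon$.

Theorem 3 applies to each of these polyhedral formulations whenever Assumption 1 holds. In each case, the parallel time per bit of accuracy is within polylogarithmic factors of the bound known for the nominal problem.
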